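# A randomized approximation algorithm for covering integer programs with logarithmically many dense constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takazawa and Mizuno [19] approximated the covering integer program with $n$ 0-1 variables within a factor of $\max\{2,\Delta_2\}$, where $\Delta_i$ is the $i$-th largest number of non-zero coefficients in a constraint. We give a randomized algorithm with ratio $\max\{2,\Delta_{k+1}\}$ whose running time is $2^{O(k)}$ times a polynomial. Hence the $O(\log n)$ densest constraints can be left out of the ratio in polynomial time. Under the randomized exponential time hypothesis, this is impossible for $\omega(\log n)$ constraints. The main step is a randomized 2-approximation algorithm for $m$ arbitrary knapsack covering constraints whose running time is $2^{O(m)}$ times a polynomial.

**keywords:** Approximation algorithms, Covering integer program, Minimum knapsack problem, Forcing graph, Parameterized algorithms

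## 1 Introduction

We say that a randomized algorithm for a minimization problem has ratio $\alpha$ if its output is always feasible and, with probability at least $1/2$, costs at most $\alpha$ times the optimal value. Repetition makes the failure probability exponentially small. We study the covering integer program with 0-1 variables:

$$\text{CIP}\left|\begin{array}{lll}\min & \displaystyle\sum_{j\in N}c_jx_j\\ \text{s.t.} & \displaystyle\sum_{j\in N}a_{ij}x_j\ge b_i, & \forall i\in M=\{1,\dots,m\},\\ & x_j\in\{0,1\}, & \forall j\in N=\{1,\dots,n\}.\end{array}\right.\tag{1}$$

The data are nonnegative rationals of total binary length $L$, and we assume feasibility. Constraint $i$ has $\Delta_i$ non-zero coefficients. We order the constraints so that $\Delta_1\ge\dots\ge\Delta_m$ and put $\Delta_{m+1}=0$.

The classical ratio for CIP is $\Delta_1$; see Carr et al. [5] and Koufogiannakis and Young [15]. Building on Carnes and Shmoys [4], Takazawa and Mizuno [19] obtained the ratio $\Delta_2$ when $\Delta_2\ge2$. Thus one constraint may be arbitrarily dense without harming the ratio. Their main example is the minimum knapsack problem with a forcing graph, which has one knapsack constraint and a constraint $x_u+x_v\ge1$ for each edge.

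In this paper, we determine how many constraints may be dense in this sense. Under the randomized exponential time hypothesis (ETH), the answer is $\Theta(\log n)$. We give three randomized algorithms.

- For nonnegative covering and packing constraints, a solution that costs at most the optimal value and violates each constraint by at most an $\varepsilon$ fraction is found in time $(1/\varepsilon)^{O(m)}L^{O(1)}$ (Theorem 2.1).
- CIP is approximated with ratio 2, without any violation, in time $2^{O(m)}L^{O(1)}$ (Theorem 3.1).
- For every $k$, CIP is approximated with ratio $\max\{2,\Delta_{k+1}\}$ in time $2^{O(k)}L^{O(1)}$ (Theorem 4.1).

In particular, a forcing graph together with $O(\log n)$ knapsack constraints still admits ratio 2 in randomized polynomial time.

For general CIP, the ratio $O(\log m)$ is achieved in polynomial time [6, 14]. For fixed $m$ there are approximation schemes, but they take time $n^{O(m/\varepsilon)}$ [8, 18]. Combined with the method of [19], they handle a constant number of dense constraints, and need quasi-polynomial time for $\log n$ of them. The algorithms in [2, 3] remove $m$ from the exponent of $n$, but return solutions that may violate the constraints. We know of no published polynomial-time algorithm with a constant ratio for $\Theta(\log n)$ knapsack covering constraints, even without a forcing graph.

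For fixed $\Delta\ge2$, no constant ratio below $\Delta$ is possible under the unique games conjecture, even if every constraint has at most $\Delta$ non-zero coefficients [13]. Recent preprints state NP-hardness for $\Delta=2$ [17] and $\Delta\ge4$ [12]. Lokshtanov et al. [16] proved parameterized inapproximability results for knapsack covering in several dimensions. Section 5 uses known techniques to record the lower bounds that match our results.

Two ideas are borrowed. The dynamic program in Section 2 repeatedly halves an optimal solution, as Jansen and Rohwedder [10] do for small integer coefficients. Section 4 combines the primal-dual procedure of [19] with the local ratio argument of Bar-Yehuda and Even [1].

We identify a 0-1 vector with a set $S\subseteq N$ of items. We write $\boldsymbol a_j$ for column $j$ and use

$$c(S)=\sum_{j\in S}c_j,\qquad a_i(S)=\sum_{j\in S}a_{ij},\qquad b_i(S)=\max\{0,\,b_i-a_i(S)\}.$$

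The corresponding vectors are $\boldsymbol a(S)$ and $\boldsymbol b(S)$. Other quantities attached to items are summed over sets in the same way as $c$. Constants are not optimized.

## 2 An Algorithm with Small Violations and Analysis

In this section only, each constraint is either $a_i(S)\ge b_i$ or $a_i(S)\le b_i$, with nonnegative data, and the costs may have any sign. For $0<\varepsilon\le1/2$, a set is *$\varepsilon$-feasible* if it satisfies these constraints with $b_i$ replaced by $(1-\varepsilon)b_i$ and $(1+\varepsilon)b_i$, respectively.

We delete the constraints with $b_i=0$, together with the items that they forbid. If no constraint or no item remains, the problem is trivial. Otherwise we divide covering constraints by $b_i$ and packing constraints by $-b_i$. The system becomes $\boldsymbol a(S)\ge\boldsymbol b$ with $\boldsymbol b\in\{1,-1\}^m$, and $\varepsilon$-feasibility becomes $\boldsymbol a(S)\ge\boldsymbol b-\varepsilon\mathbf 1$.

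A dynamic program that rounds all partial sums to one grid needs a grid that becomes finer as the number of summands grows. We instead let the precision vary among the coordinates, and bound only its average.

Let $\eta$ be the power of two with $\varepsilon/160<\eta\le\varepsilon/80$, and put $\delta_q=\eta^28^{-q}$. A vector $\boldsymbol D\in\mathbb R^m$ is *simple* if $\|\boldsymbol D\|_1\le17m$ and there are positive integers $q_i$ with

$$\sum_{i\in M}q_i\le258m,\qquad D_i\in\delta_{q_i}\mathbb Z\quad(i\in M).$$

Let $\mathcal D$ consist of the vectors $\lambda\boldsymbol D-u\mathbf 1$, where $\boldsymbol D$ is simple, $\lambda\in[1/(16n),2]$ is a power of two, and $u\in[0,80\eta]$ is a multiple of $\eta2^{-\lceil\log_2n\rceil}$. Note that $\mathbf 0\in\mathcal D$.

**Algorithm 1**

**Step 0:** Give each item an independent uniform binary string of length $\ell=n\lceil\log_2(32n)\rceil$. For a string $v$ of length at most $\ell$ and an interval $I\subseteq N$, the *cell* $(v,I)$ consists of the items in $I$ whose strings begin with $v$.

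**Step 1:** For $\boldsymbol d\in\mathcal D$, let $F(v,I,\boldsymbol d)$ be the least of the following values, or $+\infty$ if there is none. Here $\boldsymbol d',\boldsymbol d''$ range over $\mathcal D$, and only (i) is used for empty cells.

- (i) $0$, if $\boldsymbol d\le\mathbf 0$.
- (ii) $F(v0,I,\boldsymbol d')+F(v1,I,\boldsymbol d'')$, if $|v|<\ell$ and $\boldsymbol d\le\boldsymbol d'+\boldsymbol d''$.
- (iii) $c_j+F(v,I_{<j},\boldsymbol d')+F(v,I_{>j},\boldsymbol d'')$, if $j$ is in the cell and $\boldsymbol d\le\boldsymbol a_j+\boldsymbol d'+\boldsymbol d''$. The intervals $I_{<j}$ and $I_{>j}$ are the parts of $I$ before and after $j$.

Compute these values for all nonempty cells, by increasing $|I|$ and then decreasing $|v|$. With each finite value, store the set of items used.

**Step 2:** Among the sets stored for the cell with empty string and $I=N$, and with $\boldsymbol d\ge\boldsymbol b-\varepsilon\mathbf 1$, output a cheapest one if there is any.

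**Lemma 2.1.** *Any output of Algorithm 1 is $\varepsilon$-feasible. Its running time is $(1/\varepsilon)^{O(m)}L^{O(1)}$.*

*Proof.* Rules (ii) and (iii) combine disjoint parts of a cell. By induction, the set $S$ stored with $F(v,I,\boldsymbol d)$ lies in the cell, has that cost, and satisfies $\boldsymbol a(S)\ge\boldsymbol d$.

For a simple vector, there are $2^{O(m)}$ choices of the $q_i$ and of the integer parts of the $D_i$. There are at most $\eta^{-2m}8^{258m}$ choices of the fractional parts. Thus $|\mathcal D|\le(1/\varepsilon)^{O(m)}n^{O(1)}$. There are polynomially many nonempty cells. □

Suppose that the problem is feasible and fix an optimal set $X$. For $j\in X$, put $p_{ij}=a_{ij}/a_i(X)$ in covering constraints and $p_{ij}=a_{ij}$ in packing constraints. Then

$$\boldsymbol p_j\le\boldsymbol a_j,\qquad \boldsymbol p(X)\ge\boldsymbol b,\qquad\sum_{j\in X}|p_{ij}|\le1\quad(i\in M).$$

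The *mass* of $j$ is $\mu_j=\|\boldsymbol p_j\|_1/m+1/n$, so $\mu(X)\le2$.

For the analysis, we attach a binary tree to a cell $(v,I)$ whose intersection $J$ with $X$ is nonempty. We regard the random strings as infinite; Lemma 2.4 checks that $\ell$ bits suffice. Let $w$ be the power of two with $\mu(J)\le w<2\mu(J)$. For a string $s$ of length $h$, let $J_s$ be the part of $J$ in the cell $(vs,I)$, and put

$$\boldsymbol Y(s)=\frac{2^h\boldsymbol p(J_s)}w,\qquad Z(s)=\frac{2^h\mu(J_s)}w,\qquad \boldsymbol\Gamma(s)=\frac{2^h(\boldsymbol p(J_{s0})-\boldsymbol p(J_{s1}))}w.$$

Then $\boldsymbol Y(s0)=\boldsymbol Y(s)+\boldsymbol\Gamma(s)$ and $\boldsymbol Y(s1)=\boldsymbol Y(s)-\boldsymbol\Gamma(s)$.

Each node $s$ carries, for each $i$, a value $D_i$, a *stage* $q_i$, and a *drift* $e_i$. At the root, which is the empty string, set

$$D_i=\delta_1\lfloor Y_i/\delta_1\rfloor-2\eta,\qquad q_i=1,\qquad e_i=0.$$

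A node $s$ is a leaf if $J_s=\emptyset$, or $Z(s)>8$, or $\sum_iq_i>257m$. At any other node, write $\Gamma_i(s)=\bar\Gamma_i+\xi_i$, where $\bar\Gamma_i$ is obtained by rounding toward zero to a multiple of $\delta_{q_i}$. Thus

$$|\xi_i|\le\min\{|\Gamma_i(s)|,\delta_{q_i}\}.\tag{2}$$

The child $s0$ receives $D_i+\bar\Gamma_i$ and $e_i+\xi_i$, and the child $s1$ receives $D_i-\bar\Gamma_i$ and $e_i-\xi_i$. Both inherit $q_i$. If the drift of a child has absolute value at least $\eta2^{-q_i}$, its stage is *completed*: we increase $q_i$ by one and reset $e_i$ to zero.

**Lemma 2.2.** *At every node $s$, the vector $\boldsymbol D(s)$ is simple, $w2^{-|s|}\in[1/(16n),2]$, and*

$$\mathbf 0\le\boldsymbol Y(s)-\boldsymbol D(s)\le5\eta\mathbf 1.\tag{3}$$

*Proof.* At the root, $Y_i-D_i\in[2\eta,3\eta]$. Along a path, stage $q$ changes this difference by at most $\eta2^{-q}+\delta_q\le2\eta2^{-q}$. The total change is at most $2\eta$, which gives (3).

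At an internal node, $Z\le8$ and $\sum_iq_i\le257m$. Hence every node has $Z\le16$ and $\sum_iq_i\le258m$. Since $\|\boldsymbol Y\|_1\le mZ$, (3) gives $\|\boldsymbol D\|_1\le17m$. Also $D_i\in\delta_{q_i}\mathbb Z$ by construction. Finally, $w\le2$, and an internal node has $w2^{-|s|}\ge\mu(J_s)/8\ge1/(8n)$. □

At each leaf $s$ with $J_s\neq\emptyset$, choose an item $j_s\in J_s$ of largest mass. The next lemma says that these items remove at least half of the mass in expectation.

**Lemma 2.3.** *The sum of $\mu(J_s\setminus\{j_s\})$ over the nonempty leaves has expectation at most $\mu(J)/2$.*

*Proof.* First consider the leaves with $Z(s)>8$. Fix $j\in J$ and let $s$ follow the string of $j$. The quantity $2^{|s|}\mu(J_s\setminus\{j\})/w$ is a nonnegative martingale starting at a value at most 1. If $j$ ends in such a leaf and $j\ne j_s$, this quantity exceeds 4. By the maximal inequality, this has probability at most $1/4$. These leaves therefore contribute at most $\mu(J)/4$ in expectation.

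For the other leaves, take a uniformly random path $s_0,s_1,\dots$ from the root, independent of the strings of the items. Fix $i$ and put $y_j=|p_{ij}|/w$. An item belongs to $J_{s_h}$ with probability $2^{-h}$. Given $J_{s_h}$, the number $\Gamma_i(s_h)$ is a sum of the terms $\pm2^hy_j$ with independent signs. By Jensen's inequality and subadditivity of $\min\{\cdot,\delta^2\}$, for every $\delta>0$,

$$\mathbb E\sum_{h\ge0}\min\{\Gamma_i(s_h)^2,\delta^2\}\le\sum_{j\in J}\sum_{h\ge0}\min\{2^hy_j^2,\,2^{-h}\delta^2\}\le4\delta\sum_{j\in J}y_j.\tag{4}$$

The last inequality follows by splitting the inner sum at $2^h=\delta/y_j$.

Now condition on the strings of the items. The increments $\pm\xi_i$ made during stage $q$, before the path reaches a leaf, are martingale differences. If the stage is completed, their sum has absolute value at least $\eta2^{-q}$. We apply Chebyshev's inequality, average over the strings, and use (2) and (4):

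$$\Pr[\text{stage }q\text{ of coordinate }i\text{ is completed}]\le\frac{4\delta_q\sum_jy_j}{\eta^24^{-q}}=4\cdot2^{-q}\sum_{j\in J}\frac{|p_{ij}|}w.$$

Summing over $q$ and $i$, the expected number of completed stages is at most $4m$. So the path ends with $\sum_iq_i>257m$ with probability at most $1/64$.

Every nonempty leaf with $Z(s)\le8$ is of this kind. It has mass at most $8w2^{-|s|}$, and the path reaches it with probability $2^{-|s|}$. The expected total mass of these leaves is thus at most $8w/64\le\mu(J)/4$. □

**Lemma 2.4.** *With probability at least $1/2$, Algorithm 1 outputs a set of cost at most $c(X)$.*

*Proof.* If $X=\emptyset$, rule (i) suffices. Otherwise build the tree for the cell containing all items. At each nonempty leaf $s$ of a tree for $(v,I)$, continue with the cells $(vs,I_{<j_s})$ and $(vs,I_{>j_s})$. Let $J_s^-$ and $J_s^+$ be their intersections with $X$. Each tree has depth at most $\log_2(32n)$ by Lemma 2.2, and each continuation removes an item. Hence $\ell$ bits suffice.

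Define the *loss* by $u(\emptyset)=0$ and

$$u(J)=5\eta w+\sum_{s}\bigl(u(J_s^-)+u(J_s^+)\bigr),\tag{5}$$

where $s$ ranges over the nonempty leaves. Given one tree, the bits used by its continuations are still independent and uniform. Induction on $|J|$ and Lemma 2.3 give

$$\mathbb E\,u(J)\le10\eta\mu(J)+20\eta\cdot\mu(J)/2=20\eta\mu(J).$$

Thus $u(X)\le80\eta$ with probability at least $1/2$. Assume that this event occurs.

For a node $s$, let $U(s)$ be the part of the sum in (5) that comes from leaves in the subtree of $s$. Label the node by

$$\boldsymbol d(s)=w2^{-|s|}\boldsymbol D(s)-U(s)\mathbf 1.$$

Every $w$ is a power of two that is at least $1/n$, and $U(s)\le u(X)$. With Lemma 2.2, this shows that $\boldsymbol d(s)\in\mathcal D$. By (3), the root label is at least $\boldsymbol p(J)-u(J)\mathbf 1$. A continuation with no item of $X$ is labeled $\mathbf 0$.

We claim that $F(vs,I,\boldsymbol d(s))\le c(J_s)$ at every node, and use induction from the bottom. At an empty leaf, $\boldsymbol d(s)\le\mathbf 0$ and rule (i) applies. At an internal node, $\boldsymbol d(s)=\boldsymbol d(s0)+\boldsymbol d(s1)$ and rule (ii) applies. At a nonempty leaf,

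$$\boldsymbol d(s)\le\boldsymbol a_{j_s}+\bigl(\boldsymbol p(J_s^-)-u(J_s^-)\mathbf 1\bigr)+\bigl(\boldsymbol p(J_s^+)-u(J_s^+)\mathbf 1\bigr),$$

so rule (iii) applies with the root labels of the two continuations. This proves the claim. The root label of the first tree is at least $\boldsymbol p(X)-80\eta\mathbf 1\ge\boldsymbol b-\varepsilon\mathbf 1$. □

Lemmas 2.1 and 2.4 give the first theorem.

**Theorem 2.1.** *For a 0-1 program with $m$ nonnegative covering or packing constraints and $0<\varepsilon\le1/2$, Algorithm 1 runs in time $(1/\varepsilon)^{O(m)}L^{O(1)}$ and outputs only $\varepsilon$-feasible sets. If the program is feasible, then with probability at least $1/2$ it outputs a set whose cost is at most the optimal value.*

## 3 A 2-approximation Algorithm and Analysis

We return to CIP (1). After taking all items of zero cost, we may assume that $c_j>0$ for all $j$ and that the empty set is infeasible. Fix an optimal set $O$. The algorithm tries every item as a most expensive item $j_0$ of $O$, and then works in $V=\{j\mid c_j\le c_{j_0}\}$. Note that $c(V)\le nc_{j_0}$.

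Put $\gamma=1/412$ and $\varepsilon=1/413$, so that $(1-\varepsilon)(1+\gamma)=1$. The procedure $\mathrm{Cover}(U,\boldsymbol r)$ runs Algorithm 1 independently $\lceil\log_2(n+2)\rceil$ times on the items $U$ with demands $\boldsymbol r$, and returns the cheapest output, if any. A call is *successful* if it returns a set that costs no more than any subset of $U$ meeting $\boldsymbol r$. If such a subset exists, this has probability at least $1-1/(n+2)$.

Our aim is to buy enough items outside $O$ to absorb the violations.

**Lemma 3.1.** *Suppose that $W\subseteq V$ satisfies*

$$\begin{array}{ll}\textit{(a):}&a_i(W\setminus O)\ge\gamma b_i(W),\quad\forall i\in M,\\ \textit{(b):}&c(W\setminus O)\le c(O).\end{array}\tag{6}$$

*Then $O\setminus W$ meets the demands $(1+\gamma)\boldsymbol b(W)$. If the call is successful, the set $W\cup\mathrm{Cover}(V\setminus W,(1+\gamma)\boldsymbol b(W))$ is feasible and costs at most $2c(O)$.*

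*Proof.* If $b_i(W)>0$, then

$$a_i(O\setminus W)\ge b_i-a_i(W)+a_i(W\setminus O)\ge(1+\gamma)b_i(W).$$

Any returned set covers $(1-\varepsilon)(1+\gamma)\boldsymbol b(W)=\boldsymbol b(W)$, so the union is feasible. Its cost is at most $c(W)+c(O\setminus W)=c(O)+c(W\setminus O)$. □

Define the *gain* of a set by $g(Q)=c(Q\cap O)-c(Q\setminus O)$. We call $Q$ *rich* if $g(Q)\ge c(Q)/3$, that is, if $c(Q\setminus O)\le c(Q)/3$. A disjoint union of rich sets is rich. With $\theta=16/15$, we also have

$$Q\text{ rich},\quad Q\subseteq Q',\quad c(Q')\le\theta c(Q)\quad\Longrightarrow\quad g(Q')\ge\tfrac4{15}c(Q)\ge\tfrac14c(Q').\tag{7}$$

The *$i$-order* of a set lists its items by nonincreasing $a_{ij}/c_j$, with ties broken by index. A *level* is an integer power of two.

We first prepare, for each constraint and each level, a reserve set that can repair condition (a) for that constraint. The procedure asks whether certain sets are rich. We will run it with all possible answers. A run is *truthful* if $j_0$ and all the answers are correct for $O$.

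**Algorithm 2**

**Step 0:** Set $P=\{j_0\}$ and $\tau=\infty$. Set $s=s_{\max}$, the smallest level that is at least $2c(V)$. From now on, go to Step 3 as soon as $c(P)\ge45m\tau$.

**Step 1:** For $i=1,\dots,m$, execute the following two loops.

- (i) Consider the items of $V\setminus P$ with cost at most $s$. If their total cost is less than $s$, let $G_i(s)$ be all of them and set $\rho_i(s)=0$. Otherwise, let $G$ be the shortest prefix of their $i$-order with cost at least $s$, and ask whether $G$ is rich. If so, add $G$ to $P$ and repeat (i). If not, set $G_i(s)=G$ and let $\rho_i(s)$ be the ratio $a_{ij}/c_j$ of its last item.
- (ii) If $V\setminus P$ has no item with cost in $(s/2,s]$, set $E_i(s)=\emptyset$. Otherwise choose such an item $j$ with largest $a_{ij}$, and ask whether $\{j\}$ is rich. If so, add $j$ to $P$ and repeat (ii). If not, set $E_i(s)=\{j\}$.

**Step 2:** Set $\tau=s$, halve $s$, and go to Step 1.

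**Step 3:** For $i\in M$ and levels $\tau\le s\le s_{\max}$, output

$$H_i(s)=\bigcup_{\text{levels }t:\ \tau\le t\le s}\bigl(G_i(t)\cup E_i(t)\bigr),\qquad P_1=P\cup\bigcup_{i\in M}H_i(\tau).$$

**Lemma 3.2.** *All runs of Algorithm 2 can be listed in time $2^{O(m)}L^{O(1)}$.*

*Proof.* Let $\tau$ be the final value. Then $\tau<s_{\max}$, because $c(V)\le s_{\max}/2$. When Step 1 finished at level $\tau$, the stopping rule had not applied with $2\tau$. So at that time $c_{j_0}\le c(P)<90m\tau$. In particular, there are $O(\log(2mn))$ possible values of $\tau$.

A positive answer at level $s$ increases $c(P)$ by more than $s/2$. Hence there are at most $180m\tau/s$ positive answers at each level $s\ge\tau$. The same bound holds at the unfinished level $\tau/2$, where questions are asked only while $c(P)<45m\tau$.

A run is determined by the numbers of positive answers in the $2m$ loops of each level. We use $\binom{A+B}A=\sum_r\binom Ar\binom Br\le\exp(2\sqrt{AB})$. For given $j_0$ and $\tau$, the number of runs is at most

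$$\prod_{h\ge0}\binom{2m+\lfloor360m2^{-h}\rfloor}{2m}\le\exp\Bigl(2\sqrt{720}\,m\sum_{h\ge0}2^{-h/2}\Bigr)=2^{O(m)}.$$

Each run takes polynomial time. □

**Lemma 3.3.** *In a truthful run, $g(P_1)\ge c(P_1)/4$. Moreover, for all $i\in M$ and levels $\tau\le s\le s_{\max}$, we have $c(H_i(s))\le6s$ and*

$$a_i(Q)\le103\,a_i(H_i(s)\setminus O),\qquad\forall Q\subseteq V\setminus P_1\text{ with }c(Q)\le s.\tag{8}$$

*Proof.* We have $c(G_i(t))<2t$ and $c(E_i(t))\le t$, so $c(H_i(s))\le6s$. The final set $P$ is rich, and Step 3 adds cost at most $3m\tau\le c(P)/15$. Thus (7) gives the bound on $g(P_1)$.

To prove (8), fix $i$ and omit it from $G,E,H$ and $\rho$. All sums below range over the levels $\tau\le t\le s$. The items of $Q$ stayed outside $P$ throughout the run. Hence $j\in Q$ satisfies

- $a_{ij}\le\rho(t)c_j$, if $c_j\le t$ and $j\notin G(t)$;
- $a_{ij}\le a_i(E(t))$, if $t/2<c_j\le t$.

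The items of $Q$ lying in no $G(t)$ therefore contribute at most $s\rho(s)$. Assign every other item to the smallest $t$ with $j\in G(t)$. Then $t>\tau$, since $G(\tau)\subseteq P_1$. At most three items assigned to $t$ cost more than $t/2$, and they contribute at most $3a_i(E(t))$. The remaining ones contribute at most $2t\rho(t/2)$. Thus

$$a_i(Q)\le4\sum_tt\rho(t)+3\sum_ta_i(E(t)).\tag{9}$$

The sets $E(t)$ are disjoint subsets of $H(s)\setminus O$, so the second sum is at most $a_i(H(s)\setminus O)$.

If $\rho(t)>0$, then $G(t)$ is not rich and $c(G(t)\setminus O)>t/3$. Obtain $G'(t)$ from $G(t)\setminus O$ by removing all $G(t')$ with $t'\le t/32$. This removes cost at most $t/8$. Hence $c(G'(t))\ge t/5$ and $a_i(G'(t))\ge t\rho(t)/5$. An item belongs to at most five of the sets $G'(t)$, so

$$\sum_tt\rho(t)\le25\,a_i(H(s)\setminus O).$$

Substitution in (9) proves (8). □

The next algorithm computes an almost feasible completion $T$ of the current set $P$. If $T\setminus O$ contributes enough to most constraints, the gain of $P$ pays for reserve sets in the others. If not, a suitable prefix of $T$ lies mostly in $O$, and adding it to $P$ increases the gain. Put $\varphi(y)=\min\{y,1/y\}$ for $y>0$.

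**Algorithm 3**

**Step 0:** Take an output of Algorithm 2. Set $P=P_1$ and $\pi_i=s_{\max}$ for $i\in M$.

**Step 1:** Compute $T=\mathrm{Cover}(V\setminus P,\boldsymbol b(P))$, and stop if nothing is returned. For each $i$, let $R_i$ be the shortest prefix of the $i$-order of $T$ with $a_i(R_i)\ge b_i(P)/4$. Let $s_i$ be the smallest level that is at least $\max\{\tau,c(R_i)\}$. Update $\pi_i=\min\{\pi_i,s_i\}$.

**Step 2:** For every $B\subseteq M$, put $W_B=P\cup T\cup\bigcup_{i\in B}H_i(\pi_i)$. If $\mathrm{Cover}(V\setminus W_B,(1+\gamma)\boldsymbol b(W_B))$ returns a set, record its union with $W_B$.

**Step 3:** Put $\beta_i=24\pi_i/c(P)$. Let $\Lambda$ be the smallest number in $\{1,2,4,\dots\}$ with

$$\sum_{i\in M}\varphi(\Lambda\beta_i)\le\Lambda/2.\tag{10}$$

Choose a pair $(i,z)$ with $\Lambda\beta_i\ge1$ and $z\in\{1,2,\dots\}$ with probability $2^{1-z}/(\Lambda^2\beta_i)$. Stop with the remaining probability. Let $Q'$ be the longest prefix of the $i$-order of $T$ with cost at most $\theta^z\pi_i/2$. If $Q'=\emptyset$, stop. Otherwise add $Q'$ to $P$ and go to Step 1.

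Every $\Lambda\ge2m$ satisfies (10), and (10) ensures that the probabilities sum to at most one. We call one pass through Steps 1–3 a *round*.

**Lemma 3.4.** *Suppose that the run of Algorithm 2 was truthful, that a round starts with $g(P)\ge c(P)/4$, and that its call in Step 1 is successful. Then one of the following holds.*

*(i) Some $W_B$ satisfies (6).*

*(ii) There is a family of pairs $(i,z)$, called correct, with weights $\omega=(\Lambda\beta_i)^22^z$, such that*

$$\sum_{(i,z)\text{ correct}}\Pr[(i,z)\text{ is chosen}]\cdot\omega\ge1,\tag{11}$$

*and every correct pair gives $Q'\ne\emptyset$, $g(Q')\ge c(Q')/4$, and*

$$\omega\le\bigl(52\Lambda\,c(Q')/c(P)\bigr)^{11}.\tag{12}$$

*Proof.* Applying (8) to $R_i$ gives

$$a_i(H_i(s_i)\setminus O)\ge\gamma b_i(P).\tag{13}$$

This holds in every round, and $b_i(P)$ never increases. So (13) also holds with $\pi_i$ in place of $s_i$. Define

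$$B=\{i\in M\mid a_i((P\cup T)\setminus O)<\gamma b_i(P)\}.$$

Then $W_B$ satisfies (a) of (6).

Suppose that $\sum_{i\in B}\beta_i\le1$. The reserve sets in $W_B$ cost at most $6\sum_{i\in B}\pi_i\le c(P)/4\le g(P)$. Also $c(T)\le c(O\setminus P)$, because $O\setminus P$ meets $\boldsymbol b(P)$. Therefore

$$c(W_B\setminus O)\le c(P\setminus O)+c(O\setminus P)+g(P)=c(O),$$

and (i) holds.

Now suppose that $\sum_{i\in B}\beta_i>1$. For $i\in B$, let $Q_i$ be the longest rich prefix of the $i$-order of $T$. No nonempty prefix of $T\setminus Q_i$ is rich, so each has at least a third of its cost outside $O$. Since the ratios $a_{ij}/c_j$ are nonnegative and nonincreasing, summation by parts yields

$$a_i(T\setminus Q_i)\le3a_i(T\setminus O)<3\gamma b_i(P).$$

Hence $a_i(Q_i)\ge(1-\varepsilon-3\gamma)b_i(P)\ge b_i(P)/4$, and $Q_i\supseteq R_i$. Moreover $s_i>\tau$, since otherwise (13) and $H_i(\tau)\subseteq P$ would contradict $i\in B$. It follows that

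$$c(Q_i)\ge c(R_i)>s_i/2\ge\pi_i/2.$$

Let $z_i\ge1$ be the smallest integer with $\theta^{z_i}\pi_i/2\ge c(Q_i)$. The correct pairs are the $(i,z_i)$ with $i\in B$ and $\Lambda\beta_i\ge1$. For such a pair, $Q'\supseteq Q_i$ and

$$c(Q')\le\theta^{z_i}\pi_i/2\le\theta c(Q_i).$$

So $g(Q')\ge c(Q')/4$ by (7). The same inequalities give $\Lambda\beta_i\theta^{z_i}\le48\theta\Lambda c(Q')/c(P)$. Since $\theta^{11}>2$ and $48\theta<52$, we obtain (12).

By (10), the constraints with $\Lambda\beta_i<1$ have total $\beta_i$ at most $1/2$. The left side of (11) is twice the sum of $\beta_i$ over the other constraints in $B$, so it exceeds one. □

The weights measure how much success probability is lost by guessing. The next lemma bounds the total loss, and is the reason for the single-exponential running time.

**Lemma 3.5.** *There is an explicit number $K=2^{O(m)}n^{O(1)}$ such that, along any initial sequence of rounds with correct choices, the product of the weights is at most $K$.*

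*Proof.* For a round, put $\kappa=c(Q')/c(P)$. By (12),

$$\tfrac1{11}\ln\omega\le52\Lambda\min\{\kappa,1\}+\ln(1+\kappa).$$

Since $c_{j_0}\le c(P)\le nc_{j_0}$, the terms $\ln(1+\kappa)$ sum to at most $\ln n$.

Say that a round belongs to *epoch* $h$ if it starts with $2^h\le c(P)<2^{h+1}$. There are at most $\log_2n+2$ nonempty epochs, and we consider only these. Within an epoch, the values $\kappa$ of all rounds but the last sum to at most one. Let $\Lambda_h$ be the largest $\Lambda$ in epoch $h$. Then

$$\tfrac1{11}\sum\ln\omega\le104\sum_h\Lambda_h+\ln n.\tag{14}$$

Call $h$ *dominant* if $\Lambda_h2^{-h/2}\ge\Lambda_{h'}2^{-h'/2}$ for all $h'>h$. For each $h$, an epoch $h'\ge h$ maximizing $\Lambda_{h'}2^{-h'/2}$ is dominant, and it satisfies $\Lambda_h\le2^{-(h'-h)/2}\Lambda_{h'}$. Summing a geometric series gives

$$\sum_h\Lambda_h\le4\sum_{h\text{ dominant}}\Lambda_h.\tag{15}$$

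In each dominant epoch, choose a round attaining $\Lambda_h$, and put $y_{ih}=\Lambda_h\beta_i/2$ for that round. If $\Lambda_h\ge2$, minimality in (10) gives $\sum_i\varphi(y_{ih})>\Lambda_h/4$. In all cases, therefore,

$$\Lambda_h\le1+4\sum_{i\in M}\varphi(y_{ih}).\tag{16}$$

The number $\pi_i$ never increases. So for dominant epochs $h<h'$,

$$y_{ih'}/y_{ih}\le2^{(h'-h)/2}\cdot2^{h+1-h'}=2^{1-(h'-h)/2}.$$

This is at most $1/2$ when $h'-h\ge4$. Hence, for fixed $i$, each interval $[2^r,2^{r+1})$ contains $y_{ih}$ for at most four dominant epochs. The suprema of $\varphi$ on these intervals sum to 4, so $\sum_h\varphi(y_{ih})\le16$.

By (15) and (16), $\sum_h\Lambda_h\le4(64m+\log_2n+2)$. Substitution in (14) completes the proof. □

**Lemma 3.6.** *After a truthful run of Algorithm 2, Algorithm 3 records a set of cost at most $2c(O)$ with probability at least $1/(3K)$.*

*Proof.* Put $\sigma=1-1/(n+2)$. Consider the start of a round such that all earlier calls in Step 1 were successful and all earlier choices were correct. Then $g(P)\ge c(P)/4$ by Lemmas 3.3 and 3.4. Let $K'\le K$ be the product of the weights so far, and let $r=|V\setminus P|$.

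We show by induction on $r$ that the conditional probability of recording a desired set is at least $\sigma^{r+2}K'/K$. The call in Step 1 succeeds with probability at least $\sigma$. Condition on a successful output.

In case (i) of Lemma 3.4, Step 2 records a desired set with probability at least $\sigma$, by Lemma 3.1. In case (ii), a correct choice decreases $r$. The induction hypothesis and (11) then give probability at least

$$\sum_{(i,z)\text{ correct}}\Pr[(i,z)\text{ is chosen}]\,\sigma^{r+1}\frac{K'\omega}K\ge\sigma^{r+1}\frac{K'}K.$$

Case (ii) cannot occur when $r=0$, so the induction is complete. Initially $K'=1$ and $r\le n-1$, and $\sigma^{n+1}\ge1/3$. □

**Theorem 3.1.** *CIP (1) has a randomized algorithm with ratio 2 and running time $2^{O(m)}L^{O(1)}$.*

*Proof.* For every $j_0$ and every run of Algorithm 2, execute Algorithm 3 independently $CK$ times, where $C$ is a sufficiently large constant. Output the cheapest recorded set, or $N$ if there is none. Every recorded set is feasible, and Lemma 3.6 gives the ratio.

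Each execution has at most $n$ rounds, and each round calls Cover at most $2^m+1$ times. Theorem 2.1 and Lemma 3.2 give the running time.

Correct pairs have $z=O(\log(2mn))$, so Step 3 may stop instead of using a larger $z$. Its probabilities can then be implemented with polynomially many random bits and relative error $1/(2n)$. This changes the bound of Lemma 3.6 by at most a factor of two. □

## 4 Generalization to Additional Sparse Constraints

Fix $0\le k\le m$. We treat constraints $k+1,\dots,m$ by the primal-dual procedure of [19], and the first $k$ constraints by Theorem 3.1. For $A\subseteq N$ and $j\notin A$, put $a_{ij}(A)=\min\{a_{ij},b_i(A)\}$. Every feasible set $X$ satisfies

$$b_i(A)\le\sum_{j\in X\setminus A}a_{ij}(A)\le\Delta_ib_i(A).\tag{17}$$

The left inequality is the knapsack cover inequality of Carr et al. [5]. The right one holds because the sum has at most $\Delta_i$ non-zero terms.

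**Algorithm 4**

**Step 0:** Set $S=\emptyset$, $\bar c_j=c_j$ for $j\in N$, and all $y_i(A)=0$.

**Step 1:** While $b_i(S)>0$ for some $i>k$, do the following. Choose $j^*\notin S$ minimizing $\bar c_j/a_{ij}(S)$ among the items with $a_{ij}>0$, and let $y_i(S)$ be this minimum. Subtract $y_i(S)a_{ij}(S)$ from $\bar c_j$ for every $j\notin S$. Then add $j^*$ to $S$.

**Step 2:** Apply Theorem 3.1 to constraints $1,\dots,k$ with costs $\bar c$, obtaining $T$. If $k=0$, take $T=\emptyset$. Output $S\cup T$.

**Theorem 4.1.** *Algorithm 4 is a randomized algorithm for CIP (1) with ratio $\max\{2,\Delta_{k+1}\}$ and running time $2^{O(k)}L^{O(1)}$.*

*Proof.* Step 1 has at most $n$ iterations. The values $y_i(A)$ that it sets solve a triangular linear system, so their binary lengths are polynomial. At its end, $\bar c\ge0$ and $\bar c(S)=0$. The output is feasible.

For every set $X$,

$$c(X)=\bar c(X)+\sum_{i>k}\sum_Ay_i(A)\sum_{j\in X\setminus A}a_{ij}(A).$$

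Put $Y=\sum_{i>k}\sum_Ay_i(A)b_i(A)$, and let $O$ be optimal. By (17), $c(O)\ge\bar c(O)+Y$. With probability at least $1/2$, we have $\bar c(T)\le2\bar c(O)$. In that case (17) gives

$$c(S\cup T)\le2\bar c(O)+\Delta_{k+1}Y\le\max\{2,\Delta_{k+1}\}\,c(O).\qquad\square$$

**Corollary 4.1.** *Fix a constant $C$. If all but $C\log n$ constraints of CIP have at most $\Delta$ non-zero coefficients, where $\Delta\ge2$, then ratio $\Delta$ is achieved in randomized polynomial time. In particular, ratio 2 is achieved for a forcing graph together with $C\log n$ knapsack constraints.*

## 5 Inapproximability

We use the randomized versions of two standard hypotheses. By sparsification [9], ETH can be stated as follows: for some $C,\delta>0$, no algorithm decides 3-SAT with $\nu$ variables and at most $C\nu$ clauses in time $O(2^{\delta\nu})$. Gap-ETH makes the same assertion for distinguishing satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses.

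The first reduction follows Karthik, Laekhanukit and Manurangsi [11]. We include it to exhibit the number of constraints.

**Proposition 5.1.** *Assume randomized ETH, and fix $\alpha\ge1$ and a function $k(n)=\omega(\log n)$. No randomized polynomial-time algorithm has ratio $\alpha$ for all instances of CIP with $m\le k(n)$. No randomized algorithm has ratio $\alpha$ for CIP in time $2^{o(m)}L^{O(1)}$.*

*Proof.* Divide the clauses evenly into $r$ groups, where $r$ is a large constant. Make a unit-cost item for each satisfying assignment of each group. Add zero columns so that $n=r2^{3\lceil C\nu/r\rceil}$.

For each pair of groups, give each assignment of their common variables an independent random word in $\{1,\dots,q\}^\nu$. For a large constant $q$, a union bound shows that, with high probability, the words of any two different assignments for the same pair agree in fewer than $\alpha^{-r}\nu$ positions.

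The *message* of an item at position $p$ lists the $p$-th symbols of its $r-1$ words. Let $\mathcal A$ be the set of $r$-tuples of possible messages in which every two groups agree on their common symbol. For each $p$ and each map $f:\mathcal A\to\{1,\dots,r\}$, introduce one constraint. It requires that, for some $A\in\mathcal A$, we choose an item of group $f(A)$ whose message at $p$ is $A_{f(A)}$. This gives $m=O(\nu)=O(\log n)$ constraints with 0-1 coefficients.

A satisfying assignment gives a solution of cost $r$. Conversely, let $X$ be feasible with $|X|\le\alpha r$. At each position, some $A\in\mathcal A$ has all its messages supplied by $X$. Otherwise we could let $f(A)$ name a missing message, and the constraint for $f$ would be violated.

There are at most $\alpha^r$ ways to choose one item of $X$ from each group. So one choice gives a member of $\mathcal A$ in at least $\alpha^{-r}\nu$ positions. Its items agree on all common variables, and the formula is satisfiable. For large $r$, either algorithm in the statement would now contradict ETH. □

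For the ratio 2, we use the following consequence of a theorem of Dinur and Manurangsi [7]. Under Gap-ETH, for any $\epsilon>0$ and computable $f$, time $f(r)$ times a polynomial does not suffice to distinguish the following two cases for a constraint satisfaction problem with $r$ variables and at most one constraint on each pair of variables: all constraints can be satisfied, or at most an $\epsilon$ fraction can. See [16] for related reductions.

**Proposition 5.2.** *Assume randomized Gap-ETH. For no constant $\alpha<2$ and computable $f$ does CIP have a randomized algorithm with ratio $\alpha$ and running time $f(m)L^{O(1)}$.*

*Proof.* Let $E$ be the set of constraints of such a problem, and let its alphabet be $\{1,\dots,q\}$. Make a unit-cost variable $x_{e,\sigma}$ for each $e\in E$ and each assignment $\sigma$ of its two variables that satisfies $e$. Require $\sum_\sigma x_{e,\sigma}\ge1$ for each $e$. For each ordered pair $e\ne e'$ sharing a variable $v$, require

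$$\sum_\sigma\sigma(v)x_{e,\sigma}+\sum_\sigma(q-\sigma(v))x_{e',\sigma}\ge q.$$

The number of these constraints is bounded by a function of $r$.

A satisfying assignment gives cost $|E|$. In any feasible solution, the members of $E$ with exactly one chosen assignment agree on their common variables. So in the second case there are at most $\epsilon|E|$ of them, and the cost is at least $(2-\epsilon)|E|$. Take $\epsilon<2-\alpha$. □

## 6 Conclusion

We gave a randomized algorithm for CIP with ratio $\max\{2,\Delta_{k+1}\}$ and running time $2^{O(k)}L^{O(1)}$. In polynomial time, it raises the number of unrestricted constraints in the result of Takazawa and Mizuno [19] from one to $O(\log n)$. This order is best possible under randomized ETH. Under randomized Gap-ETH, the constant 2 cannot be lowered in time $f(m)L^{O(1)}$ for any computable $f$. We leave open whether the same ratio and running time can be achieved deterministically.
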